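\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb R}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}

\title{A trace proof of a sufficient condition for $k$-contraction in Lurie systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ofir, Ovseevich and Margaliot showed that a Lurie system with a continuously differentiable nonlinearity is $k$-contractive if a compound Riccati inequality and a gain condition hold with margins whose sum is positive. We give a simpler proof of their theorem, with the same hypotheses, norm and rate. On an orthonormal $k$-frame each hypothesis yields one scalar inequality, and the sum of the two bounds the growth rate of $k$-dimensional volume. No algebra of additive compounds is needed beyond a one-line trace identity, and the matrix measure bound in the theorem follows by choosing a frame of eigenvectors. We illustrate the method on a networked system whose activation function has a bounded Jacobian.
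\end{abstract}

\noindent\emph{Keywords:} Lurie systems, $k$-contraction, Riccati inequality, compound matrices, Liouville formula.

\section{Introduction}

Consider the linear time-invariant system
\[
\dot x=Ax+Bu,\qquad y=Cx,
\]
where $x\in\R^n$, $u\in\R^m$ and $y\in\R^q$. Closing the loop by $u=-\Phi(t,y)$, with $\Phi$ continuously differentiable, gives the Lurie system
\begin{equation}\label{eq:lurie}
\dot x=Ax-B\Phi(t,Cx).
\end{equation}
When \eqref{eq:lurie} has several equilibria its flow cannot shrink all distances, but it may still shrink $k$-dimensional volumes at an exponential rate. \citet{Wu2022}, building on \citet{Muldowney1990}, call this property $k$-contraction. The case $k=2$ is of special interest, as it forces the bounded solutions of a time-invariant system to converge to equilibria \citep{Li1995}.

Volume estimates for Lurie systems appear already in the work of \citet{Smith1986} on Hausdorff dimension. \citet{Ofir2022} proved that \eqref{eq:lurie} is $k$-contractive if a Riccati inequality for the $k$th compounds and a gain condition on $\Phi$ hold with margins whose sum is positive. \citet{Ofir2024} added a dual gain condition, and \citet{OfirSlotine2023} allowed a nonlinear plant and a state-dependent metric. Other criteria, which avoid computing compounds, were developed by \citet{Dalin2022}, \citet{Cecilia2023} and \citet{Matveev2026}.

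The proofs of the Riccati criterion that we know of are those in the three papers of Ofir and coauthors, the most compact being the one in \citet{OfirSlotine2023}. They share one plan. The hypotheses are written as inequalities between additive compounds of order $\binom nk$, and a square is completed inside an additive compound. This relies on the linearity of the additive compound, on its behaviour under transposition and similarity, and on the fact, deduced from its spectrum, that it preserves the semi-definite order. The outcome is a bound on a matrix measure. A further theorem, based on the compound differential equation, turns this bound into decay of volumes.

Here, we evaluate the hypotheses on $k$ orthonormal vectors before doing anything else. This gives two scalar inequalities. Their sum states that the logarithmic derivative of the squared volume, plus a square, is at most minus the total margin. Thus $k$-contraction is obtained without the compound calculus just listed, without the compound differential equation, and without matrix measures. The matrix measure bound, which is also part of the theorem, is the same inequality for one particular choice of the $k$ vectors.

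The ingredients are classical. Expressing volume growth as a trace over an orthonormal frame is the method of \citet{CFT1985}; see also \citet[Ch.~V]{Temam1997}. The bound on such a trace by a sum of eigenvalues is due to \citet{Fan1949}. The square is the one from the bounded real lemma, and it is also the one completed by \citet{Ofir2022}. Our contribution is only the more direct route. We take for granted the Cauchy--Binet formula, the spectral theorem and the formula for the derivative of a determinant, and prove everything else that the theorem requires.

Our notation follows \citet{Ofir2022}. The eigenvalues of a symmetric matrix $S$ are $\lambda_1(S)\ge\dots\ge\lambda_n(S)$, and $S\succ0$ [$S\preceq0$] means that $S$ is symmetric and positive definite [negative semi-definite]. Singular values are written $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$. The Euclidean norm is $|\cdot|_2$, its induced matrix norm is $\|\cdot\|_2$, and $\|M\|_F^2:=\tr(M^TM)$. We write $[1,n]:=\{1,\dots,n\}$ and $r:=\binom nk$.

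Section~\ref{sec:prelim} collects the background, Section~\ref{sec:main} contains the theorem and its proof, and Section~\ref{sec:app} treats a networked system.

\section{Preliminaries}\label{sec:prelim}

All the material in this section is known. The two short proofs are included to keep the note self-contained.

\subsection{Matrix compounds}

The $k$th \emph{multiplicative compound} $M^{(k)}$ is the matrix of all $k\times k$ minors of $M$, in lexicographic order. Clearly $(M^T)^{(k)}=(M^{(k)})^T$ and $I_n^{(k)}=I_r$, and the Cauchy--Binet formula reads
\[
(MN)^{(k)}=M^{(k)}N^{(k)}.
\]
For $X,Y\in\R^{n\times k}$ the compounds are column vectors, and $(Y^{(k)})^TX^{(k)}=\det(Y^TX)$. The $k$th \emph{additive compound} $M^{[k]}$ of $M\in\R^{n\times n}$ is defined by
\begin{equation}\label{eq:add}
(I_n+\varepsilon M)^{(k)}=I_r+\varepsilon M^{[k]}+O(\varepsilon^2).
\end{equation}

A system with Jacobian $J(t,x)$ is \emph{$k$-contractive} with rate $\eta>0$ w.r.t.\ a norm $|\cdot|$ on $\R^r$ if, along every solution $x(t)$, every solution $Z(t)\in\R^{n\times k}$ of the variational equation
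\begin{equation}\label{eq:var}
\dot Z=J(t,x(t))Z
\end{equation}
satisfies $|Z^{(k)}(t)|\le e^{-\eta t}|Z^{(k)}(0)|$ for all $t\ge0$ at which $x(t)$ is defined \citep{Wu2022}. We use the norm $|z|_{2,Q^{(k)}}:=|Q^{(k)}z|_2$, where $Q\succ0$. With $P:=QQ$,
\begin{equation}\label{eq:gram}
|Z^{(k)}|_{2,Q^{(k)}}^2=\det(Z^TPZ).
\end{equation}

\subsection{Sums of eigenvalues}

If $S\in\R^{n\times n}$ is symmetric and $V\in\R^{n\times k}$ satisfies $V^TV=I_k$, then \citep{Fan1949}
\begin{equation}\label{eq:fan}
\tr(V^TSV)\le\sum_{i=1}^k\lambda_i(S).
\end{equation}
Indeed, let $u^1,\dots,u^n$ be orthonormal eigenvectors of $S$ for the eigenvalues $\lambda_j=\lambda_j(S)$. The weights $c_j:=|V^Tu^j|_2^2$ lie between $0$ and $1$ and add up to $k$, and the trace equals
\begin{equation}\label{eq:weights}
\sum_{j=1}^nc_j\lambda_j
=k\lambda_k+\sum_{j=1}^nc_j(\lambda_j-\lambda_k)
\le k\lambda_k+\sum_{j=1}^k(\lambda_j-\lambda_k)
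=\sum_{j=1}^k\lambda_j .
\end{equation}

\subsection{Matrix measures}

The matrix measure associated with an induced matrix norm $\|\cdot\|$ is $\mu(M):=\lim_{\varepsilon\downarrow0}(\|I+\varepsilon M\|-1)/\varepsilon$. We denote by $\mu_{2,Q^{(k)}}$ the one that comes from $|\cdot|_{2,Q^{(k)}}$. On additive compounds it is given by the standard formula \citep{Muldowney1990}
\begin{equation}\label{eq:mu}
2\mu_{2,Q^{(k)}}(M^{[k]})=\sum_{i=1}^k\lambda_i(N+N^T),\qquad N:=QMQ^{-1}.
\end{equation}
To verify it, note that by \eqref{eq:add} and Cauchy--Binet the induced norm of $I_r+\varepsilon M^{[k]}$ is $\|(I_n+\varepsilon N)^{(k)}\|_2+O(\varepsilon^2)$. With $S:=N+N^T$ and $\varepsilon>0$ small,
\[
\|(I_n+\varepsilon N)^{(k)}\|_2^2
=\|(I_n+\varepsilon S+\varepsilon^2N^TN)^{(k)}\|_2
=\prod_{i=1}^k(1+\varepsilon\lambda_i(S))+O(\varepsilon^2).
\]
In the last step we diagonalized $S$ by an orthogonal matrix, whose multiplicative compound is again orthogonal. Comparing first-order terms gives \eqref{eq:mu}.

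\section{Main result}\label{sec:main}

Write $J_\Phi:=\partial\Phi/\partial y$, so that \eqref{eq:lurie} has the Jacobian
\[
J(t,x):=A-BJ_\Phi(t,Cx)C .
\]

\begin{Theorem}[\citealp{Ofir2022}]\label{thm:main}
Let $\Phi$ be continuously differentiable, and let $k\in[1,n]$. Assume that $\eta_1,\eta_2\in\R$ and $P=QQ$, with $Q\succ0$, satisfy
\begin{multline}\label{eq:ari}
P^{(k)}A^{[k]}+(A^{[k]})^TP^{(k)}+\eta_1P^{(k)}\\
+Q^{(k)}\left((QBB^TQ)^{[k]}+(Q^{-1}C^TCQ^{-1})^{[k]}\right)Q^{(k)}\preceq0
\end{multline}
and, for all $t\ge0$ and $y\in\R^q$,
\begin{equation}\label{eq:gain}
\sum_{i=1}^k\lambda_i\left(Q^{-1}C^T\left(J_\Phi^T(t,y)J_\Phi(t,y)-I_q\right)CQ^{-1}\right)\le-\eta_2 .
\end{equation}
Then
\begin{equation}\label{eq:concl}
\mu_{2,Q^{(k)}}(J^{[k]}(t,x))\le-(\eta_1+\eta_2)/2\quad\text{for all }t\ge0,\ x\in\R^n .
\end{equation}
If $\eta_1+\eta_2>0$, then \eqref{eq:lurie} is $k$-contractive with rate $(\eta_1+\eta_2)/2$ w.r.t.\ $|\cdot|_{2,Q^{(k)}}$.
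\end{Theorem}

\begin{Remark}
For $k=1$, the textbook small-gain argument evaluates both hypotheses on one vector and adds the results. The proof below is that argument, with the vector replaced by an $n\times k$ matrix.
\end{Remark}

The replacement is made possible by the following identity. It is a special case of the known rule \citep[Eq.~(8)]{Ofir2024}, but is quicker to prove directly.

\begin{Lemma}\label{lem:trace}
If $M\in\R^{n\times n}$, and $X,Y\in\R^{n\times k}$ satisfy $Y^TX=I_k$, then
\[
(Y^{(k)})^TM^{[k]}X^{(k)}=\tr(Y^TMX).
\]
\end{Lemma}

\begin{proof}
Differentiate $(Y^{(k)})^T(I_n+\varepsilon M)^{(k)}X^{(k)}=\det(I_k+\varepsilon Y^TMX)$ at $\varepsilon=0$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Fix $t$ and $x$, and put $J:=J(t,x)$, $K:=J_\Phi(t,Cx)$. Take any $X\in\R^{n\times k}$ with $X^TPX=I_k$, and let $V:=QX$, so that $V^TV=I_k$.

Evaluate the quadratic form in \eqref{eq:ari} at the vector $z:=X^{(k)}$. We have $P^{(k)}z=(PX)^{(k)}$, $Q^{(k)}z=V^{(k)}$ and $z^TP^{(k)}z=1$. Hence Lemma~\ref{lem:trace}, for the pairs $(X,PX)$ and $(V,V)$, gives
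\begin{equation}\label{eq:one}
2\tr(X^TPAX)+\|B^TPX\|_F^2+\|CX\|_F^2\le-\eta_1 .
\end{equation}
By \eqref{eq:gain} and \eqref{eq:fan},
\begin{equation}\label{eq:two}
\|KCX\|_F^2-\|CX\|_F^2\le-\eta_2 .
\end{equation}
Since $A=J+BKC$, the sum of \eqref{eq:one} and \eqref{eq:two} is
\begin{equation}\label{eq:sum}
2\tr(X^TPJX)+\|B^TPX+KCX\|_F^2\le-(\eta_1+\eta_2).
\end{equation}
Each assertion of the theorem now corresponds to a choice of $X$.

For \eqref{eq:concl}, let the columns of $V=QX$ be orthonormal eigenvectors of $R:=QJQ^{-1}+Q^{-1}J^TQ$ for its $k$ largest eigenvalues. The first term in \eqref{eq:sum} is then $\tr(V^TRV)=\sum_{i=1}^k\lambda_i(R)$, which is $2\mu_{2,Q^{(k)}}(J^{[k]})$ by \eqref{eq:mu}.

For $k$-contraction, let $Z(t)$ solve \eqref{eq:var}. Its rank is constant, and if the rank is below $k$ then $Z^{(k)}\equiv0$. Otherwise $G:=Z^TPZ\succ0$, and $X:=ZG^{-1/2}$ satisfies $X^TPX=I_k$ and
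\begin{equation}\label{eq:liouville}
\frac{d}{dt}\log\det G=\tr(G^{-1}\dot G)=2\tr(X^TPJX).
\end{equation}
By \eqref{eq:sum}, $\det G(t)\le e^{-(\eta_1+\eta_2)t}\det G(0)$. In view of \eqref{eq:gram}, this is the required estimate.
\end{proof}

\begin{Remark}
\citet{Ofir2024} show that the matrix in \eqref{eq:gain} may be replaced by $QB(J_\Phi J_\Phi^T-I_m)B^TQ$. The same proof covers this version. Inequality \eqref{eq:two} becomes $\|K^TB^TPX\|_F^2-\|B^TPX\|_F^2\le-\eta_2$, and the square in \eqref{eq:sum} becomes $\|K^TB^TPX+CX\|_F^2$.
\end{Remark}

\begin{Remark}
Additive compounds enter the proof only where the statement mentions them: Lemma~\ref{lem:trace} reads hypothesis \eqref{eq:ari}, and \eqref{eq:mu} reads the left-hand side of \eqref{eq:concl}. The proof of $k$-contraction does not use \eqref{eq:mu} at all. The square, on the other hand, belongs to the theorem itself. For $n=k=q=1$, $Q=C=1$, $\Phi(t,y)=Ky$ and the largest admissible $\eta_1,\eta_2$, conclusion \eqref{eq:concl} says precisely that $|B^T+K|_2^2\ge0$.
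\end{Remark}

\section{An application: volume decay in a networked system}\label{sec:app}

\citet{Ofir2022} apply their theorem to the network
\begin{equation}\label{eq:net}
\dot x=-\alpha x+Wf(x),
\end{equation}
with $\alpha>0$, $W\in\R^{n\times n}$, and $f:\R^n\to\R^n$ continuously differentiable with Jacobian $J_f$. To do so, they choose a Lurie representation and solve the Riccati inequality. Estimating the trace directly makes both steps unnecessary. The resulting bound can also be deduced from the inequality $\lambda_i(M+M^T)\le2\sigma_i(M)$ of \citet{FanHoffman1955}, and we give it only as an illustration.

\begin{Corollary}\label{cor:net}
Let $k\in[1,n]$ and $L>0$, and assume that $\|J_f(x)\|_2\le L$ for all $x\in\R^n$. If
\begin{equation}\label{eq:netcond}
\eta:=\alpha k-L\sum_{i=1}^k\sigma_i(W)>0,
\end{equation}
then \eqref{eq:net} is $k$-contractive with rate $\eta$ w.r.t.\ $|\cdot|_2$.
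\end{Corollary}

\begin{Remark}
With $\|J_f(x)\|_2$ replaced by its uniform bound $L$, the condition of \citet{Ofir2022} for \eqref{eq:net} is $L^2\sum_{i=1}^k\sigma_i^2(W)<\alpha^2k$. By the Cauchy--Schwarz inequality, it implies \eqref{eq:netcond}.
\end{Remark}

\begin{proof}[Proof of Corollary~\ref{cor:net}]
Let $W=\sum_{j=1}^n\sigma_ja^j(b^j)^T$ be a singular value decomposition, let $K:=J_f(x)/L$, and let $X^TX=I_k$. Then
\[
\tr(X^TWKX)=\sum_{j=1}^n\sigma_j\,(X^Ta^j)^T(X^TK^Tb^j)\le\sum_{j=1}^nc_j\sigma_j,
\]
where $c_j:=(|X^Ta^j|_2^2+|X^TK^Tb^j|_2^2)/2$. These weights lie between $0$ and $1$, and their sum is $(\|X\|_F^2+\|KX\|_F^2)/2\le k$. As $\sigma_j\ge0$, we may increase them within the same range until their sum is $k$, so \eqref{eq:weights} gives $\sum_jc_j\sigma_j\le\sum_{i=1}^k\sigma_i$. The Jacobian $J=-\alpha I_n+LWK$ therefore satisfies $\tr(X^TJX)\le-\eta$. Now integrate \eqref{eq:liouville} with $P=I_n$.
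\end{proof}

As an example, take the Hopfield network studied by \citet{Ofir2022}, with an arbitrary gain $g>0$: here $n=10$, $\alpha=1/2$, all the entries of $W$ equal one, and $f_i(x)=g\tanh(x_i)$. Then $L=g$, $\sigma_1(W)=10$ and $\sigma_2(W)=0$. Their condition gives $2$-contraction for $g<1/\sqrt{200}\approx0.0707$, and \eqref{eq:netcond} gives it for $g<0.1$. The latter range is exact. The Jacobian at the equilibrium $x=0$ has the eigenvalues $10g-1/2$ and $-1/2$, so for $g\ge0.1$ the area spanned by two corresponding eigenvectors does not decay.

\section{Conclusion}

The $k$-contraction criterion of \citet{Ofir2022} follows from adding two scalar inequalities on an orthonormal $k$-frame. A frame of eigenvectors gives the matrix measure bound, and a frame that spans a solution of the variational equation gives the decay of volumes. The calculation is the same for every $k$, and for $k=1$ it is the usual small-gain argument.

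\end{document}
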